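\documentclass[12pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\hat}{\widehat}
\def\bA{\mathbf A}\def\bE{\mathbf E}\def\bG{\mathbf G}\def\bH{\mathbf H}
\def\bR{\mathbf R}\def\bT{\mathbf T}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}
\def\calB{\mathcal B}\def\calM{\mathcal M}\def\calS{\mathcal S}
\def\df{\mathrm{df}}\def\rF{\mathrm F}\def\one{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\TM}{TM}

\begin{document}
\title{Minimax Optimal Tensor Completion in Polynomial Time under Unknown
Nonuniform Sampling and Heavy Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
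\maketitle

\begin{abstract}
We study the estimation of a $k$th order tensor from noisy entries whose
sampling probabilities are unknown, and are only assumed to be within a constant
factor of a product distribution. The noise need not have more than two moments.
We construct a polynomial-time estimator that satisfies an oracle inequality for
every bounded tensor and every sample size. For a well conditioned
$d\times\cdots\times d$ tensor of order $k\ge3$ and multilinear ranks $r$, its
mean squared error is of the order $(rd+r^k)/n$ once
$n\gtrsim r\log(2r)\,d^{k/2}$. This rate is minimax optimal up to a constant, and
neither the rate nor the sample size contains a power of $\log d$. The theorem of
Xia, Yuan and Zhang requires uniform sampling, subgaussian noise and
$n\gtrsim r^{(k-1)/2}d^{k/2}\log^{k+2}d$, and loses a factor $\log d$ in the rate.
Our method alternates gradient steps on low dimensional subspaces with an online
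spectral search of the residual.
\end{abstract}

\section{Introduction}
Consider a tensor $\bT\in\RR^{d_1\times\cdots\times d_k}$ that is accessible only
through $n$ independent copies of a pair $(Y,\omega)$ with
\begin{equation}\label{eq:model}
Y=T(\omega)+\xi,\qquad \EE(\xi\mid\omega)=0,\qquad \EE(\xi^2\mid\omega)\le\sigma^2 .
\end{equation}
The position $\omega$ is drawn from a distribution $\pi$ on
$[d_1]\times\cdots\times[d_k]$. We assume $\|\bT\|_{\ell_\infty}\le M$, and write
$s=M\vee\sigma$ and $D=d_1\cdots d_k$. The task is to estimate $\bT$ when $n\ll D$,
using the fact that $\bT$ is close to a tensor of small multilinear ranks. For this
introduction, let all dimensions equal $d$ and all ranks be at most $r$.

For matrices, nuclear norm penalization comes within a logarithmic factor of the
optimal mean squared error \citep{klt}, and it does so even if $\pi$ is nonuniform
and unknown \citep{klopp}. For $k\ge3$ the natural convex programs also tolerate
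nonuniform sampling \citep{gpy}, but they are not known to be solvable in polynomial
time. Following work of \citet{bm} and \citet{ms}, a polynomial-time estimator with a
nearly optimal rate was found by \citet{xyz}. Suppose that $\pi$ is uniform, that
$\xi$ is subgaussian, and that $\bT$ is well conditioned, meaning that the nonzero
singular values of its flattenings are of the order $s\sqrt{D/r}$. Their main result
is then
\begin{equation}\label{eq:xyz}
\frac{\|\hat\bT^{\rm XYZ}-\bT\|_{\ell_2}^2}{D}\lesssim s^2\,\frac{(rd+r^k)\log d}{n}
\quad\text{if}\quad
n\gtrsim r^{(k-1)/2}d^{k/2}\log^{k+2}d+r^{k-1}d\log^{2k+4}d .
\end{equation}

Several aspects of \eqref{eq:xyz} have been improved since. For symmetric third order
tensors of low CP rank, \citet{clpc} obtained errors proportional to $\sigma$ from
about $d^{3/2}\log^4d$ entries at fixed rank, and \citet{cpc} identified the sharp
constant. For the Tucker model, \citet{tong} proved exact recovery from
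$r^{5/2}\kappa^3d^{3/2}\log^3d$ noiseless entries, with $\kappa$ the condition number,
and \citet{maxia} developed efficient inference. \citet{sz} removed the logarithms
from the sample size by a non-backtracking method. Their guarantee is for weak recovery
from noiseless entries, with an error governed by $d^{k/2}/n$ rather than $d/n$. Heavy
tails have been treated for fully observed rank one tensors \citep{dhs,ay}. Fewer
entries suffice if one may design the sample \citep{wedge} or has side information
\citep{ling}.

All of these completion guarantees use a known sampling distribution, and this is more
than a convenience. The usual starting point, the zero-filled and rescaled data tensor,
has mean $D\pi(\omega)T(\omega)$ at $\omega$. Even when $1/2\le D\pi\le2$, this mean may
have full rank and the wrong singular subspaces. Nor can one divide by an estimate of
$\pi$, which has $D-1\gg n$ free parameters. Arbitrary designs have been handled in
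the related problem of refuting constraint satisfaction instances \citep{agk}, but we
know of no polynomial-time estimator that attains the minimax rate for $k\ge3$ when
$\pi$ is unknown.

In this article we construct one. Suppose only that $L^{-1}\le D\pi(\omega)\le L$ for a
constant $L$, and that \eqref{eq:model} holds. For $k\ge3$ and well conditioned $\bT$,
our estimator satisfies, with high probability,
\begin{equation}\label{eq:new}
\frac{\|\hat\bT-\bT\|_{\ell_2}^2}{D}\lesssim s^2\,\frac{rd+r^k}{n}
\qquad\text{if}\qquad n\gtrsim r\log(2r)\,d^{k/2}.
\end{equation}
This improves both the rate and the sample size in \eqref{eq:xyz}, even for uniform
sampling and Gaussian noise. At fixed rank, a constant multiple of $d^{k/2}$
observations already yields the optimal rate. The bound is a special case of an oracle
inequality, Theorem~\ref{th:main}, that holds for every bounded tensor and every $n$.
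It involves no condition number or incoherence parameter, and it allows any product
distribution in place of the uniform one. A further refinement replaces $s$ by
$\sigma$, up to an exponentially small remainder.

The method rests on a simple remark. Although the data do not give an unbiased estimate
of $\bT$, they give an unbiased gradient of the $\pi$-weighted loss. We show that this
gradient has a substantial component in one of a few low dimensional spaces, provided
that these spaces contain the leading singular directions of the gradient itself. Those
directions are found, as in \citet{xy} and \citet{ms}, from products of pairs of
observations. Matrix concentration for such products would cost powers of $\log d$. We
instead feed the products to an online learning algorithm, and discard each one that
would move the algorithm too far. Second moments suffice to control the resulting bias.

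The ingredients have their own history. The square root regularizer removes a logarithm
in bandit problems \citep{ab}. Its matrix form is due to \citet{alo}, who related it to
the barrier method of \citet{bss}, and the capped feasible set comes from online PCA
\citep{wk}. Our subspaces are variants of the tangent spaces used by \citet{ksv} and
\citet{lz}, enlarged from the residual as in \citet{lb}. We also use the truncated mean
of \citet{cg}, in a slightly altered form, and the median device described by
\citet{hs}.

Some limitations should be noted. The exponent $k/2$ is believed to be necessary in
polynomial time \citep{bm}, but we prove no computational lower bound, and we do not
know whether the factor $\log(2r)$ is needed. The estimator takes $M$, $\sigma$, $L$ and
rank bounds as inputs. Its constants were chosen for ease of proof, and we make no claim
about its numerical performance.

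Section~\ref{sec:meth} defines the estimator, and Section~\ref{sec:prelim} states the
three bounds behind its analysis. The main results are in Section~\ref{sec:main} and
their proofs in Section~\ref{sec:proofs}. The lemmas are proved in the Appendix.

\section{Methodology}\label{sec:meth}

\subsection{Background and notation}
Let $k\ge2$ and $d_j\ge2$, and let $d_{\min}$ and $d_{\max}$ be the extreme dimensions.
Fix a product distribution $\mu=\mu_1\otimes\cdots\otimes\mu_k$ of full support, for
instance the uniform one. Our only assumption on the unknown $\pi$ is
\begin{equation}\label{eq:design}
L^{-1}\mu(\omega)\le\pi(\omega)\le L\mu(\omega)\qquad\text{for all }\omega .
\end{equation}
We treat $\mu$ as known until Section~\ref{sec:marg}. Unless stated otherwise,
$C,c,C_1,\ldots$ are positive constants that depend only on $k$ and $L$.

Write $\langle\bA,\bE\rangle_\mu=\sum_\omega\mu(\omega)A(\omega)E(\omega)$, with norm
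$\|\cdot\|_\mu$, and define $\|\cdot\|_\pi$ likewise. The two norms differ by a factor
of at most $\sqrt L$. Split a position $\omega$ into its $j$th index $\omega^{(j)}$ and
the remaining indices $\omega^{(-j)}$. The \emph{weighted flattening} $\calM_j(\bA)$ is
the $d_j\times(D/d_j)$ matrix with entry $\sqrt{\mu(\omega)}A(\omega)$ at
$(\omega^{(j)},\omega^{(-j)})$. Thus $\|\calM_j(\bA)\|_\rF=\|\bA\|_\mu$. Because $\mu$
is a product, the rank of $\calM_j(\bA)$ is the $j$th multilinear rank of $\bA$. Let
$\sigma_{j,1}\ge\sigma_{j,2}\ge\cdots$ be the singular values of $\calM_j(\bT)$, and let
$\Lambda(\bT)$ be the smallest nonzero $\sigma_{j,i}$.

For a matrix, $\|\cdot\|$ and $\|\cdot\|_*$ are the spectral and nuclear norms, and
$\|\cdot\|_{(q)}^2$ is the sum of the $q$ largest squared singular values. For a vector,
$\|\cdot\|$ is the Euclidean norm. The orthogonal projection onto a subspace $W$ is
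$P_W$, and $P_W^\perp=I-P_W$. The map $\clip$ truncates every entry to $[-M,M]$.

Fix integers $1\le r_j\le d_j\wedge(D/d_j)$, let $r=\max_jr_j$, and put
\[
\df=\sum_{j=1}^kr_jd_j+\prod_{j=1}^kr_j,\qquad n_0=\sqrt D+d_{\max}\log^2D,\qquad
d_\star=2\vee\Big(d_{\min}\wedge\frac{\sqrt D}{d_{\max}}\Big).
\]
If $k\ge3$ and all $d_j=d$, then $n_0\asymp d^{k/2}$ and $d_\star\ge\sqrt d$. The part of
$\bT$ that lies beyond these ranks, or below a threshold $\lambda>0$, is measured by
\[
\calB_\lambda^2(\bT)=\sum_{j=1}^k\sum_i\sigma_{j,i}^2\,
\one\{i>r_j\ \text{or}\ \sigma_{j,i}<\lambda\}.
\]

\subsection{Estimation via subspace descent}
Given a current estimate $\bA$ with $\|\bA\|_{\ell_\infty}\le M$, let
\[
\bR=\bT-\bA,\qquad G(\omega)=\frac{\pi(\omega)}{\mu(\omega)}R(\omega),\qquad
Z=Y-A(\omega).
\]
For a new observation and any fixed tensor $\bE$,
\begin{equation}\label{eq:basic}
\EE\{ZE(\omega)\}=\langle\bG,\bE\rangle_\mu,\quad \EE(Z^2\mid\omega)\le5s^2,\quad
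\langle\bG,\bR\rangle_\mu=\|\bR\|_\pi^2,\quad \|\bG\|_\mu\le\sqrt L\|\bR\|_\pi .
\end{equation}
So $\bG$ is a descent direction for the loss, and its projection onto a low dimensional
space can be estimated without knowing $\pi$.

Let $U_j$ and $V_j$ be spanned by $r_j$ leading left and right singular vectors of
$\calM_j(\bA)$, with ties broken arbitrarily. Given subspaces $W_j\subset\RR^{d_j}$,
define
\begin{align*}
\calS_j&=\{\bE:\text{the rows of }\calM_j(\bE)\text{ lie in }V_j\},\qquad 1\le j\le k,\\
\calS_{k+1}&=\{\bE:\text{the columns of }\calM_j(\bE)\text{ lie in }U_j+W_j
\text{ for every }j\},\\
\calS_0&={\rm span}\{\bA-\Pi_{k+1}\bA\},
\end{align*}
where $\Pi_i$ is the $\mu$-orthogonal projection onto $\calS_i$. Let $\phi(\omega)$ list
the values at $\omega$ of an orthonormal basis of $\calS_i$. The coordinates of
$\bG_i=\Pi_i\bG$ in this basis are $\EE\{Z\phi(\omega)\}$. We obtain an estimate
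$\hat\bG_i\in\calS_i$ by applying to the vectors $Z\phi(\omega)$ the truncated mean
\[
\TM_{\zeta,t}(x_1,\ldots,x_N)=\frac1N\sum_{i=1}^Nx_i\one\{\|x_i\|\le N\zeta/t\}.
\]

Algorithm~\ref{alg:descent} repeats this step while a bound $\delta_l$ on the error
decreases to a target $\delta_0$. It uses the constants
\[
\epsilon=\frac1{80k^2L^{3/2}},\qquad \tau=\frac1{\lceil13/\epsilon^2\rceil},\qquad
\eta=\frac1{(k+2)L},
\]
a large constant $C_0$ fixed in Section~\ref{sec:pfmain}, and the schedule
\begin{gather*}
\delta_l=(1+\epsilon^2)^l\delta_0,\qquad
x_l=\Big(\frac{\delta_l}{\epsilon\lambda}\Big)^2,\qquad
q_{jl}=r_j\wedge\lfloor x_l\rfloor,\qquad \chi_{jl}=1\wedge\sqrt{r_j/x_l},\\
\zeta_l=\epsilon\delta_l/9,\qquad t_l=\log\{32(k+2)d_{\max}l^2\},\\
N_{jl}=\Big\lceil\frac{C_0\chi_{jl}s^2n_0}{\lambda^2}\Big\rceil,\qquad
N_l=\Big\lceil\frac{5Ls^2\{(1+\tau^{-2})^k\df+t_l^2\}}{\zeta_l^2}\Big\rceil .
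\end{gather*}

\begin{algorithm}[htbp]
\caption{Subspace Descent}\label{alg:descent}
\begin{algorithmic}[1]
\State {\bf Input:} observations, a target $\delta_0>0$ and a threshold $\lambda>0$.
\State Set $\bA=0$. Let $\ell\ge0$ be the least integer with $\delta_\ell\ge M$.
\For{$l=\ell,\ell-1,\ldots,1$}
\State For each $j$ with $q_{jl}=0$, set $W_j=\{0\}$. For every other $j$, take
$2N_{jl}$ new observations. Get $W_j$ from Algorithm~\ref{alg:spec} with $N=N_{jl}$,
$q=q_{jl}$, $v=5s^2/(N\delta_l^2)$ and the triples
$\big(Z/\{N\delta_l\sqrt{L\mu(\omega)}\},\,\omega^{(j)},\,\omega^{(-j)}\big)$.
\State Compute $\hat\bG_0,\ldots,\hat\bG_{k+1}$ from $N_l$ new observations, using
$\TM_{\zeta_l,t_l}$.
\State Replace $\bA$ by $\clip\big(\bA+\eta\sum_{i=0}^{k+1}\hat\bG_i\big)$.
\EndFor
\State Return $\bA$.
\end{algorithmic}
\end{algorithm}

\subsection{Spectral search}
The space $W_j$ should capture the leading left singular directions of $\calM_j(\bG)$.
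We describe the search for a general $d\times m$ matrix, observed through triples
$(w,a,c)$ of a value, a row and a column. Half of the triples form a reference matrix
$B$. The other half are multiplied by $B^\top$ and accumulated one at a time.

\begin{algorithm}[htbp]
\caption{Spectral Search}\label{alg:spec}
\begin{algorithmic}[1]
\State {\bf Input:} $(w_i,a_i,c_i)\in\RR\times[d]\times[m]$ for $i\le2N$, an integer
$q\ge1$, and $v>0$.
\State Set $\bar q=q/\tau$. If $\bar q\ge d$, return $W=\RR^d$.
\State Set $b=v\sqrt{dm}$, $h=\tau/\sqrt{\bar qd}$, $S_0=0$ and
$B=\sum_{i=N+1}^{2N}w_i\one\{w_i^2\le b\}e_{a_i}e_{c_i}^\top$.
\For{$i=1,\ldots,N$}
\State Obtain $K_i$ from $u_iI-S_{i-1}$ by raising every eigenvalue below $h$ to $h$.
Choose $u_i\in\RR$ so that $X_i=h^2K_i^{-2}$ has trace $\bar q$.
\State Set $F_i=\frac12w_i(e_{a_i}e_{c_i}^\top B^\top+Be_{c_i}e_{a_i}^\top)$.
\State Set $\iota_i=\one\{\|X_i^{1/4}F_iX_i^{1/4}\|_\rF\le h/2\}$ and
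$S_i=S_{i-1}+\iota_iF_i$.
\EndFor
\State Return the span $W$ of the eigenvectors of $\bar X=N^{-1}\sum_iX_i$ with
eigenvalue above $\tau$.
\end{algorithmic}
\end{algorithm}

A suitable $u_i$ exists because $\tr X_i$ is continuous and nonincreasing in $u_i$, with
limits $d$ and $0$. Since $\tr\bar X=\bar q$, we always have $\dim W\le q/\tau^2$. Hence
every $\calS_i$ has dimension at most $(1+\tau^{-2})^k\df$.

Finally, given $\alpha\ge1$, run Algorithm~\ref{alg:descent} on $J=2\lceil4\alpha\rceil$
disjoint parts of the sample. Around each output, take the smallest $\|\cdot\|_\mu$-ball
that contains more than half of the outputs. Our estimator $\hat\bT$ is the output whose
ball has the least radius; we call it the \emph{median} of the runs. Running times refer
to real arithmetic, with eigendecompositions and roots of monotone scalar equations
counted as polynomial-time operations.

\section{Preliminary Bounds}\label{sec:prelim}

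\subsection{Bounding the error of $\hat\bG_i$}
\begin{lemma}\label{le:tm}
Let $x_1,\ldots,x_N$ be i.i.d.\ vectors with $\Sigma=\EE x_1x_1^\top$, and let $t\ge1$.
If $\tr\Sigma\le N\zeta^2$ and $t^2\|\Sigma\|\le N\zeta^2$, then
$\|\TM_{\zeta,t}(x_1,\ldots,x_N)-\EE x_1\|\le9\zeta$ with probability at least
$1-e^{-t}$.
\end{lemma}

\subsection{Bounding the part of the gradient missed by $W_j$}
\begin{theorem}\label{th:spec}
Let $d,m\ge2$, and let the triples in Algorithm~\ref{alg:spec} be i.i.d.\ copies of
$(w,a,c)$. Suppose that $G=N\EE(we_ae_c^\top)$ satisfies $\|G\|_\rF\le1$, and that
\begin{equation}\label{eq:var}
N\,\EE\big[w^2\one\{(a,c)=(a_0,c_0)\}\big]\le v\qquad\text{for all }(a_0,c_0).
\end{equation}
Put $\gamma=qv\{\sqrt{dm}+d\log^2(dm)\}$. There is a constant $C_\tau$, depending only on
$\tau$, such that if $\gamma\le1/C_\tau$, then
\[
\PP\big(\|P_W^\perp G\|_{(q)}^2>13\tau\big)\le C_\tau\big(\gamma d^{-1/2}+qvd\big).
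\]
\end{theorem}

The term $\sqrt{dm}$ in $\gamma$, which dominates for the flattenings of a cubic tensor
of order $k\ge3$, carries no logarithm. The matrix $G$ may have any rank and arbitrarily
localized singular vectors. We need this generality because the factor $\pi/\mu$ destroys
the low rank structure of the residual.

\subsection{Bounding the part of the residual outside the $\calS_i$}
\begin{lemma}\label{le:dec}
Take any $\bA$, any subspaces $W_j$ and any $\lambda>0$. Put
$\Delta=\|\bR\|_\mu+\calB_\lambda(\bT)$. Then
\[
\bR=\sum_{i=0}^{k+1}\bE_i+\sum_{j=1}^k\calM_j^{-1}(H_j+H_j'),
\]
where $\bE_i\in\calS_i$, $\|\bE_i\|_\mu\le k\Delta$, $\bE_0=\Pi_{k+1}\bA-\bA$, and
\[
P_{W_j}H_j=0,\quad{\rm rank}(H_j)\le r_j,\quad\|H_j\|_\rF\le2\Delta,\quad
\|H_j\|_*\le\frac{4k\Delta^2}{\lambda},\quad\|H_j'\|_\rF\le\calB_\lambda(\bT).
\]
\end{lemma}

Quadratic bounds on the distance to a tangent space are familiar in the Frobenius norm
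\citep[e.g.,][]{wccl}. Here the nuclear norm matters. It shows that $H_j$ has only about
$\Delta^2/\lambda^2$ significant singular values, so the search can look for fewer
directions as the error decreases. This is why the cost of a search does not grow along
the iterations.

\section{Performance Bounds for $\hat\bT$}\label{sec:main}

\subsection{General risk bound}
The following oracle inequality is our main result.

\begin{theorem}\label{th:main}
Assume \eqref{eq:model} and \eqref{eq:design}. There are constants $C_1,C_2$, depending
only on $k$ and $L$, with the following property. For any $n\ge1$ and $\alpha\ge1$, set
\[
\delta_0^2=\frac{C_1\alpha s^2\df}{n},\qquad
\lambda^2=\frac{C_1\alpha s^2n_0\log(2r)}{n}.
\]
Then $\hat\bT$ uses at most $n$ observations and runs in time polynomial in $n$ and $D$.
For every $\bT$ with $\|\bT\|_{\ell_\infty}\le M$, with probability at least
$1-d_\star^{-\alpha}$,
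\[
\|\hat\bT-\bT\|_\mu^2\le C_2\Big\{\frac{\alpha s^2\df}{n}+\calB_\lambda^2(\bT)\Big\}.
\]
\end{theorem}

By Jensen's inequality, the square root of this bound also applies to the $L_p(\mu)$
error for $1\le p\le2$. If the ranks of $\bT$ are at most $r_1,\ldots,r_k$, then
$\calB_\lambda^2(\bT)\le kr\lambda^2$, which gives a bound free of any signal strength
condition.

\begin{corollary}\label{co:gen}
If $\bT$ has multilinear ranks at most $r_1,\ldots,r_k$, then with probability at least
$1-d_\star^{-\alpha}$,
\[
\|\hat\bT-\bT\|_\mu^2\le C\alpha s^2\,\frac{r\log(2r)\,n_0+r_1\cdots r_k}{n}.
\]
\end{corollary}

The corresponding bound of \citet[Theorem~3]{xyz} contains the term
$\kappa^2s^2r\sqrt D\log^{2k+4}(d_{\max})/n$. Corollary~\ref{co:gen} does not depend on
$\kappa$.

\subsection{Minimax optimality}
If the ranks are at most $r_1,\ldots,r_k$ and $\Lambda(\bT)\ge\lambda$, then
$\calB_\lambda(\bT)=0$.

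\begin{corollary}\label{co:main}
Suppose that $\bT$ has multilinear ranks at most $r_1,\ldots,r_k$, and that
\[
n\ge C_1\alpha\,\frac{s^2}{\Lambda^2(\bT)}\,\log(2r)\big(\sqrt D+d_{\max}\log^2D\big).
\]
Then, with probability at least $1-d_\star^{-\alpha}$,
\[
\|\hat\bT-\bT\|_\mu^2\le C_2\alpha s^2\,\frac{r_1d_1+\cdots+r_kd_k+r_1\cdots r_k}{n}.
\]
\end{corollary}

For uniform $\mu$, a well conditioned tensor has $\Lambda^2(\bT)\asymp s^2/r$, and we
obtain \eqref{eq:new}. The corollary also covers the guarantee of
\citet[Corollary~2]{xyz} for all shapes of tensor. To see this, replace $\alpha$ by
$\alpha\log_2d_{\max}$. The failure probability is then at most $d_{\max}^{-\alpha}$, the
error bound is at most a constant times theirs, and their sample size condition implies
ours up to a constant.

When $\sigma\ll M$, a few more steps make the error proportional to $\sigma$. Let
$\bar d=\max_{j,a}1/\mu_j(a)$, which equals $d_{\max}$ for uniform $\mu$.

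\begin{theorem}\label{th:sigma}
Assume \eqref{eq:model} and \eqref{eq:design}. Let $\|\bT\|_{\ell_\infty}\le M$, let the
multilinear ranks of $\bT$ be exactly $r_1,\ldots,r_k$, and let $\Lambda(\bT)\ge\Lambda$
for a known $\Lambda>0$. Put $\rho=s^2/\Lambda^2$ and $n_1=\rho\bar d+\rho^k$. If
$\alpha\ge1$ and $n\ge C\alpha\rho\{n_0\log(2r)+\df\}$, then a polynomial-time estimator
$\widetilde\bT$ satisfies, with probability at least $1-d_\star^{-\alpha}$,
\[
\|\widetilde\bT-\bT\|_\mu\le C\sigma\sqrt{\frac{\alpha\,\df}{n}}
+C\Lambda\exp\Big(-\frac{cn}{\alpha n_1\log^2n}\Big).
\]
\end{theorem}

For well conditioned cubic tensors with $k\ge3$ and $r\le\sqrt d$, the sample size
required here is still that of \eqref{eq:new}. A minimax lower bound of the order $\df/n$
for cubic tensors was proved by \citet[Theorem~5]{xyz}, using tensors close to zero. A
small change in their construction shows that it persists among well conditioned tensors,
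so that our rates cannot be improved there by more than a constant when $\sigma\asymp s$,
or when the remainder in Theorem~\ref{th:sigma} is negligible.

\begin{proposition}\label{pr:lower}
Let all $d_j=d\ge8$ and all $r_j=r$, where $r$ divides $d$. Let $\pi=\mu$ be uniform, let
$\xi\sim N(0,\sigma^2)$ be independent of $\omega$, and let $n\ge r\,\df\,\sigma^2/M^2$.
For any estimator $\check\bT$ there is a $\bT$ with all ranks $r$,
$\|\bT\|_{\ell_\infty}\le M$ and $\Lambda(\bT)\ge M/(8\sqrt r)$ such that
$\PP(\|\check\bT-\bT\|_\mu^2\ge c\sigma^2\df/n)\ge1/10$.
\end{proposition}

\subsection{Unknown marginal frequencies}\label{sec:marg}
Suppose that \eqref{eq:design} holds for an unknown product distribution $\mu$, and that
all marginal probabilities satisfy $\pi_j(a)\ge C\alpha\log(d_{\max})/n$. They may differ
by large factors. Let $\hat\mu_j$ be the empirical marginals of half of the sample. By the
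Chernoff bound, with probability at least $1-d_{\max}^{-\alpha}$ each $\hat\mu_j(a)$ is
within a factor $2$ of $\pi_j(a)$, and hence within a factor $2L$ of $\mu_j(a)$. Then
\eqref{eq:design} holds for $\hat\mu=\bigotimes_j\hat\mu_j$ with constant $L(2L)^k$.
Replacing $\mu$ by $\hat\mu$ multiplies each flattening on both sides by diagonal
matrices, and changes its singular values by a factor of at most $(2L)^{k/2}$. We may
therefore run the estimator with $\hat\mu$ on the other half. Theorem~\ref{th:main}
remains valid, with new constants, $\calB_{C\lambda}$ in place of $\calB_\lambda$, and
failure probability $2d_\star^{-\alpha}$.

\section{Proofs}\label{sec:proofs}
The concentration inequalities that we use are stated in Appendix~\ref{sec:ineq}.

\subsection{Proof of Theorem~\ref{th:spec}}
In this proof $C$ depends only on $\tau$. We may assume $\bar q<d$ and $\gamma\le\tau^2$.
Note that $v\le b\le\gamma$.

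\paragraph{The reference matrix.}
Write $B=B_0+\Xi$ with $B_0=\EE B$. By \eqref{eq:var}, each entry of $B_0-G$ is at most
$v/\sqrt b$ in absolute value. Hence
\begin{equation}\label{eq:B0}
\|B_0-G\|_\rF^2\le dmv^2/b=b\le\tau^2,\qquad\|B_0\|_\rF\le2 .
\end{equation}
By independence, $\EE\|G\Xi^\top\|_\rF^2\le N\EE(w^2\|Ge_c\|^2)\le vd$. So, except with
probability $2\bar qvd/\tau^2$,
\begin{equation}\label{eq:cross}
\sqrt{2\bar q}\,\|G\Xi^\top\|_\rF\le\tau .
\end{equation}

Next we bound $\|\Xi\|$. Let $\tilde w_i=w_i\one\{w_i^2\le b\}$, and let $g_i$ be
independent standard normal variables. Symmetrization gives
$\EE\|\Xi\|\le\sqrt{2\pi}\,\EE\|\sum_{i>N}g_i\tilde w_ie_{a_i}e_{c_i}^\top\|$. Given the
triples, the last matrix has independent Gaussian entries. Its entry variances, their row
sums and their column sums are sums of independent $[0,b]$-valued variables, with means
at most $v$, $vm$ and $vd$ respectively. Such a sum $Q$ with mean at most $x$ satisfies
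$\EE e^{Q/b}\le e^{2x/b}$. The expected maximum of at most $dm$ of them is thus at most
$2x+b\log(dm)$. Now \eqref{eq:bvh} yields
\[
\EE\|\Xi\|\le C\big\{\sqrt{v(d+m)}+\sqrt b\log(dm)\big\}.
\]
Apply \eqref{eq:bous} with $U=2\sqrt b$, $\varsigma^2\le v$ and $t=\log(dm)/\sqrt\gamma$.
It gives $\|\Xi\|^2\le C\{v(d+m)+bt^2\}$, except with probability $e^{-t}$. Since
$t\ge\log(dm)+\gamma^{-1/2}-1$, we have $e^{-t}\le C\gamma/d$. Put
\[
\beta=2\|\Xi\|^2+8/\bar q,\qquad \nu=\bar q^2dv\beta .
\]
On the event just described,
\begin{equation}\label{eq:nu}
\nu\le C\Big\{(qvd)^2+q^2v^2dm+\frac{qv\sqrt{dm}\cdot qvd\log^2(dm)}{\gamma}+qvd\Big\}
\le C\gamma\le\tau^2,
\end{equation}
provided that $C_\tau$ is large enough. Also $BB^\top\preceq2\Xi\Xi^\top+2B_0B_0^\top$, so
\begin{equation}\label{eq:kyfan}
\tr(B^\top HB)\le\beta\,(\bar q\vee\tr H)\qquad\text{whenever }0\preceq H\preceq I .
\end{equation}
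From now on, condition on a value of $B$ for which \eqref{eq:cross} and \eqref{eq:nu} hold.

\paragraph{A deterministic regret bound.}
For symmetric $S$, define
\[
\Phi(S)=\max\big\{\langle X,S\rangle+2h\tr X^{1/2}:\ 0\preceq X\preceq I,\
\tr X=\bar q\big\}.
\]
If $u\in\RR$, $H\succeq0$ and $K=uI+H-S\succ0$, then
\begin{equation}\label{eq:dual}
\Phi(S)\le\bar qu+\tr H+h^2\tr K^{-1}.
\end{equation}
Indeed, for feasible $X$ the right side minus the objective equals
$\langle I-X,H\rangle+\|X^{1/2}K^{1/2}-hK^{-1/2}\|_\rF^2$. Both terms vanish for
$S=S_{i-1}$, $u=u_i$, $H=K_i-u_iI+S_{i-1}$ and $X=X_i$, because $X_i$ is the identity on
the range of this $H$. So \eqref{eq:dual} is an equality in that case.

Suppose $\iota_i=1$. Then $E=K_i^{-1/2}F_iK_i^{-1/2}=h^{-1}X_i^{1/4}F_iX_i^{1/4}$ has norm
at most $1/2$. Hence $K_i-F_i\succ0$ and $(I-E)^{-1}\preceq I+E+2E^2$. Applying
\eqref{eq:dual} to $S_i$ with the same $u$ and $H$, we get
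\[
\Phi(S_i)-\Phi(S_{i-1})\le h^2\tr\{(K_i-F_i)^{-1}-K_i^{-1}\}
\le\langle X_i,F_i\rangle+\frac2h\tr(X_iF_iX_i^{1/2}F_i).
\]
Let $P$ project onto $\bar q$ leading eigenvectors of $GG^\top$. Set
\[
\psi_i=\langle P-X_i,F_i\rangle,\qquad Q_i=\frac{2\iota_i}{h}\tr(X_iF_iX_i^{1/2}F_i).
\]
We have $\Phi(0)\le2h\sqrt{\bar qd}=2\tau$ and $\Phi(S_N)\ge\langle P,S_N\rangle$. Summing
over $i$ gives
\begin{equation}\label{eq:regret}
\sum_i\iota_i\psi_i\le2\tau+\sum_iQ_i .
\end{equation}

\paragraph{Moments.}
Let $\EE_i$ denote expectation given $B$ and the triples with index below $i$; these
determine $X_i$. Note that $\bar q\le\tr X_i^{1/2}\le\sqrt{\bar qd}$. For
$H,H'\in\{X_i,X_i^{1/2}\}$,
\[
\tr(HF_iH'F_i)=\|H^{1/2}F_iH'^{1/2}\|_\rF^2
\le\tfrac12w_i^2\big\{H_{a_ia_i}(B^\top H'B)_{c_ic_i}+H'_{a_ia_i}(B^\top HB)_{c_ic_i}\big\}.
\]
By \eqref{eq:var} and \eqref{eq:kyfan}, $N\EE_i\tr(HF_iH'F_i)\le v\beta\tr H\tr H'$.
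Using Markov's inequality for the second bound, we obtain
\[
N\EE_iQ_i\le\frac{2v\beta\bar q\sqrt{\bar qd}}{h}=\frac{2\nu}{\tau},\qquad
N\EE_i(1-\iota_i)\le\frac{4v\beta\bar qd}{h^2}=\frac{4\nu d}{\tau^2}.
\]
Moreover $(P-X_i)^2\preceq I$ and $\tr(P-X_i)^2\le2\bar q$, so
\[
N\EE_i\psi_i^2\le v\|(P-X_i)B\|_\rF^2\le2v\beta\bar q\le2\nu/d .
\]
By the Cauchy--Schwarz inequality, the total bias caused by discarding is at most
\begin{equation}\label{eq:skip}
\sum_i|\EE_i(1-\iota_i)\psi_i|
\le\Big(\frac{4\nu d}{\tau^2}\cdot\frac{2\nu}{d}\Big)^{1/2}\le3\tau .
\end{equation}

Since $X_i\preceq X_i^{1/2}$, the definition of $\iota_i$ gives $0\le Q_i\le h/2$. The
martingale sums $\sum_i(Q_i-\EE_iQ_i)$ and $\sum_i(\iota_i\psi_i-\EE_i\iota_i\psi_i)$
therefore have variances at most $h\nu/\tau\le\nu/\sqrt d$ and $2\nu/d$. By Chebyshev's
inequality, both are at most $\tau$ in absolute value, except with probability
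$C\gamma/\sqrt d$. On that event, \eqref{eq:regret} and \eqref{eq:skip} give
\[
\langle P-\bar X,GB^\top\rangle=\sum_i\EE_i\psi_i
\le3\tau+\tau+2\tau+(2\nu/\tau+\tau)\le9\tau .
\]

\paragraph{Rounding.}
We have $\|P-\bar X\|\le1$ and $\|P-\bar X\|_\rF^2\le2\bar q$. By \eqref{eq:B0} and
\eqref{eq:cross}, it follows that $\langle P-\bar X,GG^\top\rangle\le11\tau$. Let $P'$ be
any orthogonal projection of rank at most $q$ with range in $W^\perp$. Then
$X'=P_W\bar X+P'$ satisfies $0\preceq X'\preceq I$ and $\tr X'\le\bar q+q$. The
eigenvalues of $GG^\top$ after the first $\bar q$ are at most $1/\bar q$, and
$P_W^\perp\bar X\preceq\tau I$. Hence
\[
\langle\bar X,GG^\top\rangle-\tau+\|P'G\|_\rF^2\le\langle X',GG^\top\rangle
\le\langle P,GG^\top\rangle+q/\bar q .
\]
Thus $\|P'G\|_\rF^2\le13\tau$. Maximizing over $P'$ and adding the three exceptional
probabilities completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:pfmain}
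Write $\calB=\calB_\lambda(\bT)$. We first prove a statement about a single run.

\begin{proposition}\label{pr:run}
For any $\delta_0,\lambda>0$, Algorithm~\ref{alg:descent} uses at most
$Cs^2\{\df/\delta_0^2+n_0\log(2r)/\lambda^2\}$ observations. With probability at least
$1-d_\star^{-1/4}/8$, its output satisfies $\|\bT-\bA\|_\pi\le C(\delta_0+\calB)$.
\end{proposition}

\paragraph{One iteration.}
Consider iteration $l$. Write $\delta=\delta_l$ and $q_j=q_{jl}$, and let $\bR^+$ be the
residual after the update. Suppose that
\begin{equation}\label{eq:good1}
\|\hat\bG_i-\bG_i\|_\mu\le\epsilon\delta\qquad\text{for }0\le i\le k+1 .
\end{equation}
Clipping does not increase the error in any entry. Also
$\langle\bG,\hat\bG_i\rangle_\mu=\langle\bG_i,\hat\bG_i\rangle_\mu$ and
$\eta\|\sum_i\hat\bG_i\|_\pi^2\le\sum_i\|\hat\bG_i\|_\mu^2$. Therefore
\begin{align}
\|\bR^+\|_\pi^2
&\le\|\bR\|_\pi^2-\eta\sum_i\big\{2\langle\bG_i,\hat\bG_i\rangle_\mu
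-\|\hat\bG_i\|_\mu^2\big\}\nonumber\\
&\le\|\bR\|_\pi^2-\eta\sum_i\|\bG_i\|_\mu^2+\epsilon^2\delta^2 .\label{eq:descent}
\end{align}

Suppose in addition that $\|\bR\|_\pi\le\delta$, that $\calB\le\epsilon\delta$, and that
\begin{equation}\label{eq:good2}
\|P_{W_j}^\perp\calM_j(\bG)\|_{(q_j)}\le\epsilon\sqrt L\,\delta
\qquad\text{whenever }q_j\ge1 .
\end{equation}
We claim that $\|\bR^+\|_\pi\le\delta_{l-1}$. Apply Lemma~\ref{le:dec}, in which now
$\Delta\le2\sqrt L\delta$. Split $H_j$ into its $q_j$ leading singular components and a
tail. If $q_j=r_j$, the tail is zero. Otherwise $q_j+1>x_l$, and the Frobenius norm of the
tail is at most
\[
\frac{\|H_j\|_*}{\sqrt{q_j+1}}\le\frac{4k\Delta^2}{\lambda}\cdot
\frac{\epsilon\lambda}{\delta}\le16kL\epsilon\delta .
\]
The leading part has rank at most $q_j$ and columns orthogonal to $W_j$. By
\eqref{eq:good2} and $\|\bG\|_\mu\le\sqrt L\delta$,
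\[
\langle\calM_j(\bG),H_j+H_j'\rangle
\le2\Delta\epsilon\sqrt L\delta+\sqrt L\delta(16kL\epsilon\delta+\epsilon\delta)
\le20kL^{3/2}\epsilon\delta^2=\frac{\delta^2}{4k}.
\]
Consequently
\[
\|\bR\|_\pi^2=\langle\bG,\bR\rangle_\mu
\le2k\sqrt L\,\delta\sum_i\|\bG_i\|_\mu+\delta^2/4 .
\]
If $\|\bR\|_\pi^2\ge\delta^2/2$, then $\sum_i\|\bG_i\|_\mu\ge\delta/(8k\sqrt L)$, and so
$\eta\sum_i\|\bG_i\|_\mu^2\ge\{\eta\delta/(8k)\}^2\ge25\epsilon^2\delta^2$. In this case
\eqref{eq:descent} gives $\|\bR^+\|_\pi^2\le(1-24\epsilon^2)\delta^2$. Otherwise it gives
$\|\bR^+\|_\pi^2\le(1/2+\epsilon^2)\delta^2$. Both bounds are at most
$\delta^2/(1+\epsilon^2)^2$, which proves the claim.

\paragraph{Number of observations.}
Since $x_l$ is a geometric sequence,
\begin{equation}\label{eq:chi}
\sum_{l:\,x_l\ge1}\chi_{jl}\le C\log(2r_j).
\end{equation}
For $1\le l\le\ell$ we have $\delta_l\le2M$. If also $x_l\ge1$, then
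$\chi_{jl}s^2/\lambda^2\ge s^2/(x_l\lambda^2)\ge\epsilon^2/4$. So for
$C_0\ge4/\epsilon^2$, rounding up at most doubles each batch size. By \eqref{eq:chi}, the
searches use at most $CC_0s^2n_0\log(2r)/\lambda^2$ observations. The gradient steps use
$\sum_lN_l\le Cs^2\df/\delta_0^2$, because
$\sum_{l\ge1}t_l^2(1+\epsilon^2)^{-2l}\le C\log^2d_{\max}\le C\df$.

\paragraph{Exceptional events.}
Each batch is independent of everything computed before it. By \eqref{eq:basic} and
\eqref{eq:design}, the vectors $Z\phi(\omega)$ have second moment matrix at most
$5Ls^2I$, so Lemma~\ref{le:tm} applies. Hence \eqref{eq:good1} holds in every iteration,
except with probability $(k+2)\sum_le^{-t_l}\le1/(16d_{\max})$.

Now condition on a past for which $\|\bR\|_\pi\le\delta_l$, and let $q_{jl}\ge1$. The
triples for mode $j$ satisfy \eqref{eq:var}, and their matrix
$G=\calM_j(\bG)/(\sqrt L\delta_l)$ has $\|G\|_\rF\le1$. As $q_{jl}/x_l\le\chi_{jl}^2$,
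\[
\gamma\le q_{jl}vn_0\le\frac{5\chi_{jl}}{C_0\epsilon^2},
\]
which is at most $1/C_\tau$ for large $C_0$. Since $13\tau\le\epsilon^2$,
Theorem~\ref{th:spec} shows that \eqref{eq:good2} fails for this $j$ with probability at
most
\[
\frac{C\chi_{jl}}{C_0}\Big(d_j^{-1/2}+\frac{d_{\max}}{n_0}\Big)
\le\frac{C\chi_{jl}}{C_0\,d_\star^{1/4}\log(2r_j)}.
\]
Here we used $d_\star\vee r_j\le d_j$ and
$n_0/d_{\max}=\sqrt D/d_{\max}+\log^2D\ge c\sqrt{d_\star}\log D$. By \eqref{eq:chi}, the
sum of these bounds over $j$ and $l$ is at most $d_\star^{-1/4}/16$ once $C_0$ is a large
enough constant. This fixes $C_0$.

\paragraph{Completing a run.}
Suppose that none of the exceptional events occurs. Let $l_0$ be the largest
$l\in\{1,\ldots,\ell\}$ with $\calB>\epsilon\delta_l$, and let $l_0=0$ if there is none.
Initially $\|\bR\|_\pi\le M\le\delta_\ell$. By the claim and induction,
$\|\bR\|_\pi\le\delta_{l_0}\le\delta_0\vee(\calB/\epsilon)$ once the iterations $l>l_0$
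are done. By \eqref{eq:descent}, the remaining iterations increase $\|\bR\|_\pi^2$ by at
most $\epsilon^2\sum_{l\le l_0}\delta_l^2\le C\delta_{l_0}^2$. This proves
Proposition~\ref{pr:run}.

\paragraph{Taking the median.}
We have $J\le10\alpha$. So with $\delta_0$ and $\lambda$ as in the theorem and $C_1$
large, the $J$ runs use at most $n$ observations. Each run has $O(\log 2n)$ iterations,
which gives the running time. If each run fails with probability at most
$d_\star^{-1/4}/4$, then at least half of them fail with probability at most
\[
2^J(d_\star^{-1/4}/4)^{J/2}=d_\star^{-J/8}\le d_\star^{-\alpha}.
\]
Otherwise more than half of the outputs lie within $\|\cdot\|_\mu$-distance
$x=C(\delta_0+\calB)$ of $\bT$. The ball around $\hat\bT$ then has radius at most $2x$ and
contains one of these outputs. Hence $\|\hat\bT-\bT\|_\mu\le3x$. \qed

\subsection{Proof of Theorem~\ref{th:sigma}}
Let $\epsilon_1\le1/(2\sqrt L)$ be a small constant. In the first part of the proof, the
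constants $C$ do not depend on $\epsilon_1$.

\paragraph{Halving the error.}
Suppose that $\|\bA\|_{\ell_\infty}\le M$ and
$\|\bT-\bA\|_\pi\le\delta\le\epsilon_1\Lambda$. Take all $W_j=\{0\}$, and put
$\bA^0=\Pi_{k+1}\bA$. Let $\phi(\omega)\in\RR^{\df}$ concatenate orthonormal bases of
$\calS_1,\ldots,\calS_{k+1}$. Then
$\Gamma=\EE\phi(\omega)\phi(\omega)^\top\preceq(k+1)LI$.

By Weyl's inequality, the $r_j$th singular value of $\calM_j(\bA)$ is at least
$\Lambda/2$. Row $a$ of this matrix has squared norm at most $M^2\mu_j(a)$. Column $c$ has
squared norm at most $M^2\mu_{-j}(c)$, where $\mu_{-j}=\bigotimes_{i\ne j}\mu_i$. Hence
$\|P_{U_j}e_a\|^2\le4\rho\mu_j(a)$ and $\|P_{V_j}e_c\|^2\le4\rho\mu_{-j}(c)$, and
\[
\|\phi(\omega)\|^2=\frac{\sum_j\|P_{V_j}e_{\omega^{(-j)}}\|^2
+\prod_j\|P_{U_j}e_{\omega^{(j)}}\|^2}{\mu(\omega)}\le Cn_1 .
\]
Since $\calB_\Lambda(\bT)=0$, Lemma~\ref{le:dec} with $\lambda=\Lambda$ gives
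\[
\bT-\bA^0=\bR-\bE_0=\phi^\top\theta+\bH,\qquad
\|\theta\|\le k^2\sqrt L\delta,\qquad\|\bH\|_\pi\le C\epsilon_1\delta .
\]
In particular $\|\bT-\bA^0\|_\pi\le C\delta$. The vector $x=\{Y-A^0(\omega)\}\phi(\omega)$
and its second moment matrix $\Sigma$ therefore satisfy
\[
\|\EE x-\Gamma\theta\|\le C\epsilon_1\delta,\qquad
\tr\Sigma\le C(\sigma^2\df+n_1\delta^2),\qquad\|\Sigma\|\le C(\sigma^2+n_1\delta^2).
\]

Given $t\ge1$, take $\lceil C\epsilon_1^{-2}\{\sigma^2(\df+t^2)/\delta^2+n_1t^2\}\rceil$
new observations. Let $\hat z$ be the truncated mean $\TM_{\epsilon_1\delta,t}$ of the
vectors $x$, and let $\hat\Gamma$ be the sample mean of $\phi\phi^\top$. By
Lemma~\ref{le:tm} and \eqref{eq:bern}, with probability at least $1-3\,\df\,e^{-t}$,
\[
\|\hat z-\EE x\|\le9\epsilon_1\delta,\qquad\|\hat\Gamma-\Gamma\|\le\epsilon_1 .
\]
Let $\hat\theta$ minimize $\|\hat\Gamma\vartheta-\hat z\|$ over
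$\|\vartheta\|\le k^2\sqrt L\delta$. The point $\theta$ is feasible and has objective at
most $C\epsilon_1\delta$. It follows that
$\|\Gamma(\hat\theta-\theta)\|\le C\epsilon_1\delta$, and so
\[
\|\phi^\top(\hat\theta-\theta)\|_\pi^2
=(\hat\theta-\theta)^\top\Gamma(\hat\theta-\theta)\le C\epsilon_1\delta^2 .
\]
Thus $\bA^+=\clip(\bA^0+\phi^\top\hat\theta)$ satisfies
$\|\bT-\bA^+\|_\pi\le C\sqrt{\epsilon_1}\,\delta$. Fix $\epsilon_1$ so that this is at
most $\delta/2$.

\paragraph{The estimator.}
Run Algorithm~\ref{alg:descent} with $\lambda=\Lambda$ and $\delta_0=c\Lambda$. By
Proposition~\ref{pr:run}, it reaches error $\epsilon_1\Lambda$ from
$C\rho\{\df+n_0\log(2r)\}$ observations. Then, for $l=\ell',\ldots,1$, apply the step
above with $\delta=2^{l-\ell'}\epsilon_1\Lambda$ and $t=\log(48\,\df^2l^2)$. Here $\ell'$
is the largest positive integer with
\[
4^{\ell'}\sigma^2\df/\Lambda^2\le cn/\alpha\qquad\text{and}\qquad
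\ell'n_1\log^2n\le cn/\alpha ,
\]
and $\ell'=0$ if there is none. Since $\rho\ge1$, we have $\df\vee\ell'\le n$. So these
steps use at most $n/(2J)$ observations when $c$ is small. The whole run fails with
probability at most $d_\star^{-1/4}/8+1/(8\,\df)\le d_\star^{-1/4}/4$. Otherwise its error
is at most $2^{-\ell'}\Lambda$. This is within the asserted bound, because $\ell'+1$
violates one of the two inequalities. Let $\widetilde\bT$ be the median of $J$ such runs,
and conclude as in Section~\ref{sec:pfmain}. \qed

\subsection{Proof of Proposition~\ref{pr:lower}}
Let $z_j=\omega^{(j)}\bmod r$ and $z=(z_2+\cdots+z_k)\bmod r$. Let $O$ be the $r\times r$
Hartley matrix, $O_{ab}=\cos(2\pi ab/r)+\sin(2\pi ab/r)$, which is symmetric with
$O^2=rI$. Put $T_0(\omega)=(M/4)O_{z_1z}$. Then $\|\bT_0\|_{\ell_\infty}\le M/2$, and each
$\calM_j(\bT_0)$ has $r$ nonzero singular values, all equal to $M/(4\sqrt r)$.

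Partition the positions by the value of $(\omega^{(1)},z)$ or by the value of
$(z_1,\ldots,z_k)$, whichever gives more cells. The cells have equal size, and their
number $m=rd\vee r^k$ lies between $\df/(k+1)$ and $\df$. Add $\pm\beta$ to $\bT_0$ on
each cell, where $\beta=(\sigma/16)\sqrt{m/n}\le M/(16\sqrt r)$. Every flattening of the
result has at most $r$ distinct rows or at most $r$ distinct columns. By Weyl's
inequality, all $2^m$ tensors satisfy the constraints of the proposition.

The Varshamov--Gilbert bound selects at least $1+2^{m/8}$ of them that pairwise differ on
at least $m/8$ cells. They are at mutual distance at least $\beta/\sqrt2$. The
Kullback--Leibler divergence between any two is at most
$2n\beta^2/\sigma^2=m/128\le0.1\log2^{m/8}$. By \citet[Theorem~2.5]{tsy}, if $K+1\ge3$
hypotheses are $2x$-separated and their divergences are at most $0.1\log K$, then under
one of them any given estimator errs by at least $x$ with probability at least $1/10$.
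The claim follows. \qed

\appendix
\section{Concentration Inequalities}\label{sec:ineq}
Let $x_1,\ldots,x_N$ be i.i.d.\ centered vectors in a finite dimensional normed space,
with $\|x_i\|\le U$. Let $\varsigma^2$ be the supremum of $N\EE f(x_1)^2$ over linear
functionals $f$ of norm one. The inequality of \citet{bous} implies that, with probability
at least $1-e^{-t}$,
\begin{equation}\label{eq:bous}
\Big\|\sum_ix_i\Big\|\le2\,\EE\Big\|\sum_ix_i\Big\|+\varsigma\sqrt{2t}+2Ut .
\end{equation}

Let $X$ be a $d\times m$ matrix with independent $N(0,b_{ac}^2)$ entries. By
\citet[Theorem~3.1]{bvh}, for an absolute constant $C$,
\begin{equation}\label{eq:bvh}
\EE\|X\|\le C\Big\{\max_a\Big(\sum_cb_{ac}^2\Big)^{1/2}
+\max_c\Big(\sum_ab_{ac}^2\Big)^{1/2}+\max_{a,c}|b_{ac}|\sqrt{\log(d\wedge m)}\Big\}.
\end{equation}

Let $X_1,\ldots,X_N$ be independent centered symmetric $p\times p$ matrices with
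$\|X_i\|\le U$ and $\|\sum_i\EE X_i^2\|\le V$. The matrix Bernstein inequality
\citep{tropp} states that
\begin{equation}\label{eq:bern}
\PP\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le2p\exp\Big(-\frac{x^2/2}{V+Ux/3}\Big).
\end{equation}

\section{Proof of Lemma~\ref{le:tm}}
For a unit vector $u$, the Cauchy--Schwarz and Markov inequalities give
\[
\big|\EE\langle u,x_1\rangle\one\{\|x_1\|>N\zeta/t\}\big|
\le\frac{\|\Sigma\|^{1/2}(\tr\Sigma)^{1/2}}{N\zeta/t}\le\zeta .
\]
So the bias has norm at most $\zeta$. After centering, the summands of $\TM_{\zeta,t}$
have norm at most $2\zeta/t$, and $\varsigma^2\le\|\Sigma\|/N\le\zeta^2/t^2$. The expected
norm of their sum is at most $(\tr\Sigma/N)^{1/2}\le\zeta$. By \eqref{eq:bous}, the
deviation is at most $(2+\sqrt2+4)\zeta\le8\zeta$ with probability at least $1-e^{-t}$.
\qed

\section{Proof of Lemma~\ref{le:dec}}
Write $T_j=\calM_j(\bT)$, $A_j=\calM_j(\bA)$ and $P_j=P_{U_j+W_j}$. Let $T_j^\circ$
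consist of the singular components of $T_j$ with $i\le r_j$ and $\sigma_{j,i}\ge\lambda$.
Then $\|T_j-T_j^\circ\|_\rF\le\calB_\lambda(\bT)$. The matrix
$\bar A_j=P_{U_j}A_j=A_jP_{V_j}$ is a best approximation of $A_j$ of rank at most $r_j$.
Hence $\|A_j-\bar A_j\|_\rF\le\|A_j-T_j^\circ\|_\rF\le\Delta$ and
$\|T_j-\bar A_j\|_\rF\le2\Delta$. It follows that
\begin{equation}\label{eq:three}
\|P_j^\perp A_j\|_\rF\le\Delta,\qquad\|P_j^\perp T_j\|_\rF\le2\Delta,\qquad
\|T_jP_{V_j}^\perp\|_\rF\le2\Delta .
\end{equation}

Let $Q_j=P_1\otimes\cdots\otimes P_{j-1}\otimes I\otimes\cdots\otimes I$, a projection on
$\RR^{D/d_j}$. Applying $P_1,\ldots,P_k$ one after another gives
\[
\bT-\Pi_{k+1}\bT=\sum_j\calM_j^{-1}(P_j^\perp T_jQ_j),
\]
and the same identity holds for $\bA$. Since
$\bR=\Pi_{k+1}\bR+(\Pi_{k+1}\bA-\bA)+(\bT-\Pi_{k+1}\bT)$, the decomposition holds with
\begin{gather*}
\bE_0=\Pi_{k+1}\bA-\bA,\qquad\bE_j=\calM_j^{-1}(P_j^\perp T_jP_{V_j}),\qquad
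\bE_{k+1}=\Pi_{k+1}\bR,\\
H_j=P_j^\perp T_j^\circ(Q_j-P_{V_j}),\qquad H_j'=P_j^\perp(T_j-T_j^\circ)(Q_j-P_{V_j}).
\end{gather*}
We have $\|Q_j-P_{V_j}\|\le1$. Also $T_j^\circ$ is obtained from $T_j$ by multiplying with
an orthogonal projection, on either side. So all claims except the nuclear norm bound
follow from \eqref{eq:three} and $k\ge2$.

For that bound, the same telescoping gives $\|T_j(I-Q_j)\|_\rF\le2(k-1)\Delta$. With
\eqref{eq:three}, this yields $\|T_j^\circ(Q_j-P_{V_j})\|_\rF\le2k\Delta$. Finally,
\[
H_j=(P_j^\perp T_j^\circ)\,(T_j^\circ)^+\,\{T_j^\circ(Q_j-P_{V_j})\},
\]
and the pseudoinverse $(T_j^\circ)^+$ has norm at most $1/\lambda$. Therefore
$\|H_j\|_*\le2\Delta\cdot\lambda^{-1}\cdot2k\Delta$. \qed

\end{document}
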